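\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{{\sf T}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Reverse Kron Reduction of Multi-phase Radial Networks\\ with Unmetered Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reverse Kron reduction recovers a radial network from phasor measurements at some of its nodes, provided the other nodes inject no current. We show that three-phase networks can be identified when the hidden nodes carry unknown, arbitrarily correlated single-phase loads. We assume exact and sufficiently varied voltage and current data at a set of nodes that includes all leaves, zero shunts, generic symmetric passive line impedances, and that no hidden node of degree two has a loaded hidden neighbor. The data then determine the tree and the phase of every hidden load, and they determine the impedances up to an ambiguity that we describe exactly. The reconstruction takes polynomially many arithmetic operations. For every assignment of phases, the impedances of all sections between branch points and meters are generically unique if no section contains two hidden loads, and this condition is necessary for such a guarantee. The result fails for two-phase loads and for uniform lines.
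\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\subsection{Motivation and summary}

The operator of a distribution feeder typically has phasor measurements at a few nodes and wants a model of the whole feeder. If the unmeasured, or hidden, nodes inject no current, then the measured voltages and currents satisfy $I_1=\bar YV_1$, where $\bar Y$ is the Kron reduction of the admittance matrix $Y$. One can estimate $\bar Y$ and then undo the reduction. Yuan, Low, Ardakanian and Tomlin \cite{Yuan} carried this out for single-phase radial networks. Low \cite{Low} did so for unbalanced three-phase radial networks with uniform lines, that is, with line admittance matrices that are positive multiples of one matrix.

Unmetered nodes often do draw current, and then the first step breaks down. The measurements obey
\begin{align}
I_1 \ = \ \bar Y V_1 + Y_{12}Y_{22}^{-1} I_2,
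\label{eq:confounded}
\end{align}
where the hidden injections $I_2$ are unknown and change from one snapshot to the next. The last term can be averaged out if hidden and measured injections are uncorrelated. Loads and solar generation on one feeder, however, respond to the same weather and the same time of day.

A three-phase network offers another way out. A single-phase load confines its injection to a one-dimensional subspace of $\C^3$, so two of the three current balances at its node survive. We do not know which two. They differ from node to node, and the lines couple the phases. We prove that the surviving balances nevertheless determine the network.

\paragraph{Summary.}
We consider radial networks with symmetric passive line impedances, zero shunts, and $m$ measured nodes that include all leaves. The data are exact, and the injections are assumed to satisfy no exact linear relation other than current balance. We assume nothing else about how the loads vary, and we do not linearize the power flow. A \emph{section} is a stretch of the feeder between consecutive branch points or meters. For three phases our results are as follows.
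\begin{enumerate}
\item Let every hidden node be either unloaded or loaded on a single, unknown phase or pair of conductors, and let no hidden node of degree two have a loaded hidden neighbor. This allows a load at every branch point, or a load in the interior of every section, of which there can be $2m-3$. Under an explicit transversality condition, which holds for generic impedances, the data determine the tree and the connection of every load. They determine the impedances up to an ambiguity that we characterize completely (Theorem \ref{thm:main}). At most $5m-6$ suitably varied snapshots are needed.

\item The sections and their impedance matrices are generically identifiable for every assignment of phases if and only if no section contains two hidden loads (Corollary \ref{cor:placement}). In that case the current drawn by each hidden load in each snapshot is recovered as well (Corollary \ref{cor:state}).

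\item One single-phase load per section is the limit. With a two-phase load on each section, six meters can yield no information at all. With fewer than three conductors, one single-phase load per section already hides the impedances of a star. Genericity cannot be dropped either: with uniform lines and one single-phase load per section, different trees can produce the same data (Section \ref{sec:limits}).
\end{enumerate}
Without hidden loads the transversality condition is vacuous. Theorem \ref{thm:main} therefore contains the identifiability result of \cite{Low}, with the uniform line assumption removed. With hidden loads, the differences between lines become a source of information.

The method is to study the linear relations satisfied by all snapshots. By reciprocity these relations are themselves states of the network, and in them the hidden nodes inject nothing. We show that there are enough of these \emph{test states} to detect siblings and to pin down the impedances by one linear system.

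\paragraph{Organization and notation.}
Section \ref{sec:problem} formulates the problem and states the main results. Section \ref{sec:test} develops test states. Section \ref{sec:algorithm} presents the overall method (Algorithm 1) and proves the main results, using a tree reconstruction (Algorithm 2) that is analyzed in Section \ref{sec:skeleton}. Section \ref{sec:limits} contains the negative results.

We allow any number $d$ of conductors per line, the main case being $d=3$. The standard basis of $\C^d$ is $e_1,\dots,e_d$. For a subspace $S$ we put $S^\perp:=\{x: s^\T x=0 \text{ for all } s\in S\}$, without complex conjugation. Then $S^{\perp\perp}=S$ and $(S\cap S')^\perp=S^\perp+S'^\perp$, and $\range\delta=(\ker\delta)^\perp$ for a symmetric matrix $\delta$. A property holds for \emph{generic} impedances if it holds outside a proper algebraic subset of the space of symmetric line impedances. Such a subset has measure zero.

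\subsection{Prior work}

The tutorial \cite{Tutorial} surveys the identification of distribution grids. We group the closest results by their treatment of hidden injections.

\noindent\emph{Zero injections.}
This is the setting of \cite{Yuan, Low} and, according to \cite{Tutorial}, of most methods that use partial phasor data. An alternative to reversing the Schur complement is to compute effective impedances between measured nodes and to apply the recursive grouping algorithm of \cite{Choi}; see \cite{Moffat, Li}. Effective impedances are additive along a tree for matrix-valued lines too, and \cite{Li} proposes this route for three phases. We therefore do not regard the unloaded case of our theorem as its main content. Like these methods, ours builds the tree by grouping siblings. It needs a different sibling test, because neither $\bar Y$ nor the effective impedances are available to it.

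\noindent\emph{Uncorrelated injections and probing.}
Park, Deka, Backhaus and Chertkov \cite{Park} recover topology and impedances from leaf measurements when the hidden nodes have nonzero injections. They use a linearized balanced model and assume that injections at different nodes are uncorrelated, as does \cite{Deka}. Probing methods \cite{Cavraro} perturb some injections while the others stay approximately constant. The multi-phase methods of \cite{Liao, Bariya} use voltages at all nodes together with independent or uncorrelated currents. We know of no earlier guarantee that recovers an unknown tree and its impedances from passive measurements when every hidden node may carry an arbitrarily correlated load.

\noindent\emph{Known topology.}
Fault location treats an unknown injection at an unknown point of a known network; see \cite{Azizi} for untransposed three-phase lines. Local uniqueness of matrix-valued edge weights on a known graph, without hidden sources, is studied in \cite{Guevara}. Three of our tools are classical. We describe a system by the set of its possible observations \cite{Willems}, eliminate unknown inputs through parity relations \cite{Chow}, and use reciprocity in the form given by Tellegen's theorem \cite{Tellegen}.

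\section{Network identification problem}
\label{sec:problem}

\subsection{Network model}

Let $G=(N,E)$ be a tree. Its nodes are partitioned into a set $M$ of $m\geq 2$ \emph{measured} nodes and a set $H$ of \emph{hidden} nodes. Each line $(j,k)$ has a series impedance $z_{jk}=z_{kj}\in\C^{d\times d}$. A \emph{state} consists of voltages $V_j\in\C^d$ and line currents $I_{jk}=-I_{kj}\in\C^d$ that satisfy Ohm's law $V_j-V_k=z_{jk}I_{jk}$. Its injection at $j$ is $I_j:=\sum_k I_{jk}$, and its \emph{boundary value} is $(V_i,I_i)_{i\in M}$.

Each hidden node $h$ has a \emph{load space} $S_h\subseteq \C^d$, a subspace to which its injection is confined. We call $h$ \emph{loaded} if $S_h\neq 0$. For measured nodes we put $S_i:=0$, so ``loaded'' always refers to a hidden node. For $d=3$, examples of load spaces are $\spn(e_1)$ for a line-to-neutral load, $\spn(e_1-e_2)$ for a line-to-line load, and $\spn(e_1+e_2+e_3)^\perp$ for a three-phase $\Delta$ load. A load is \emph{single-phase} if $\dim S_h=1$. An unmetered single-phase lateral counts as one such load, however many customers it serves.

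\begin{assumption}[Radial network]
\label{as:net}
\leavevmode
\begin{enumerate}
\item Shunt admittances are zero, and every $z_{jk}$ is symmetric with $\re z_{jk}\succ 0$.
\item Every leaf is measured, and every hidden node of degree two is loaded.
\end{enumerate}
\end{assumption}

Part 1 is the line model of \cite{Low}. Indeed, a symmetric matrix with positive definite real part is invertible, and its inverse is of the same kind. Part 2 is a normalization. A subtree without meters can be absorbed into the load space of its point of attachment, and two lines that meet at an unloaded hidden node of degree two can be merged.

\begin{definition}[Taps, sections and skeleton]
A hidden node is a \emph{tap} if it has degree two and a \emph{junction} otherwise. A \emph{section} is a path whose interior nodes are taps and whose ends are not. The \emph{skeleton} is the tree whose nodes are the measured nodes and the junctions and whose edges are the sections. For any two nodes $p,q$, we write $z_{pq}$ for the sum of the line impedances on the path between them.
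\end{definition}

If there are no taps, the skeleton is $G$ and its impedances are equivalent to the admittance matrix $Y$.

\subsection{Hidden loads and the behavior $\cB$}

A state is \emph{admissible} if $I_h\in S_h$ for all $h\in H$. The \emph{behavior} of the network is the subspace
\begin{align*}
\cB \ := \ \{\text{boundary values of admissible states}\} \ \subseteq \ \C^{2dm}.
\end{align*}
Every measured snapshot lies in $\cB$, whatever law governs the loads.

Partition the admittance matrix into blocks $Y_{11},Y_{12},Y_{21},Y_{22}$ according to $M$ and $H$. The real part of $Y_{22}$ is a grounded Laplacian with positive definite weights, so $Y_{22}$ is invertible. The Kron reduction $\bar Y:=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}$ is symmetric. Its graph $\{(V_1,\bar YV_1)\}$ consists of the boundary values of states with zero hidden injections. This graph is contained in $\cB$, and equals $\cB$ when no node is loaded.

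\begin{remark}[Obtaining $\cB$ from data]
\label{rem:data}
Fix $r\in M$ and let $K:=\sum_h\dim S_h$. On a tree, the injections away from $r$ determine the line currents, and $V_r$ then determines the voltages. Admissible states are thus parametrized linearly by $V_r$ and the vector
\begin{align*}
\left( (I_i)_{i\in M\setminus\{r\}},\ (I_h)_{h\in H} \right) \ \in \ \C^{d(m-1)}\times\prod_{h\in H} S_h .
\end{align*}
Suppose these vectors, taken over the available snapshots, span the space on the right. Then $\cB$ is spanned by the snapshots together with the vectors that have equal voltages at all nodes and zero currents. The condition holds almost surely for $d(m-1)+K$ snapshots whose injection vectors have a joint density, however strong the correlations. It is the analogue of the rank condition needed to estimate $\bar Y$. It excludes a hidden current that is an exact, fixed linear function of the other injections. From now on we take $\cB$ as given.
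\qed
\end{remark}

\subsection{Identification from the behavior}

\paragraph{Network identification problem:}
Given $\cB$, find the hidden nodes, the lines, the impedances and the load spaces.

\medskip
We solve this problem under two further assumptions.

\begin{assumption}[Isolated taps]
\label{as:tap}
No tap has a loaded neighbor.
\end{assumption}

Since taps are loaded, a section then contains at most one tap, and if it contains one its ends are unloaded. Loaded junctions may be adjacent to each other.

For a node $p$ and a neighbor $j$, let
\begin{align*}
C_{pj} \ := \ z_{pj}S_j .
\end{align*}
This is the space of voltage drops that the load at $j$ can produce on the line $(p,j)$.

\begin{assumption}[Transversality]
\label{as:trans}
At every node $p$, the spaces $C_{pj}$ of distinct neighbors $j$ satisfy:
\begin{enumerate}
\item The sum of any two or three of them is direct.
\item No two of them span $\C^d$.
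\end{enumerate}
\end{assumption}

For $d=3$ and single-phase loads $S_j=\spn(a_j)$, part 2 is automatic. Part 1 asks that any two or three of the vectors $z_{pj}a_j$ at a node be linearly independent.

\begin{lemma}[Genericity]
\label{lem:generic}
Fix $G$ and the load spaces. Suppose that at every node the load spaces of any three neighbors have total dimension at most $d$, and those of any two neighbors have total dimension less than $d$. Then Assumption \ref{as:trans} holds for generic impedances. This applies in particular when $d=3$ and all loads are single-phase, on any phases.
\end{lemma}

\begin{proof}
Part 2 follows from the dimensions. For part 1, fix $p$ and two or three neighbors $j$, and let the columns of $F_j$ be a basis of $S_j$. The matrix with column blocks $z_{pj}F_j$ must have full column rank. Failure is an algebraic condition, so it suffices to exhibit one choice of symmetric matrices $z_{pj}$ for which the rank is full. Choose $B_j$ of the same size as $F_j$ so that the columns of all the $B_j$ together are independent and each $B_j^\T F_j$ is invertible. Generic $B_j$ have both properties. Then $z_{pj}:=B_jB_j^\T$ works. There are finitely many choices of $p$ and its neighbors.
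\end{proof}

We can now state the main result.

\begin{theorem}[Identification with hidden loads]
\label{thm:main}
Let a network satisfy Assumptions \ref{as:net}--\ref{as:trans}. Let a second network, whose data are marked by primes, have the same measured nodes and satisfy Assumption \ref{as:net}. If $\cB'=\cB$, then the following hold.
\begin{enumerate}
\item The two networks have the same skeleton, up to the names of the junctions.
\item For every section with ends $p,q$,
\begin{align}
\range\left( z_{pq}^{-1}-(z'_{pq})^{-1}\right) \ \subseteq \ S_p\cap S_q .
\label{eq:amb1}
\end{align}
In particular $z'_{pq}=z_{pq}$ whenever $S_p\cap S_q=0$.
\item If the second network also satisfies Assumptions \ref{as:tap} and \ref{as:trans}, then the two networks have the same taps and the same load spaces, and
\begin{align}
(z_{ph}-z'_{ph})\,S_h \ = \ 0 \qquad\text{for every tap $h$ and each neighbor $p$ of $h$.}
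\label{eq:amb2}
\end{align}
\end{enumerate}
Conversely, if the two networks have the same tree and load spaces and satisfy \eqref{eq:amb1} and \eqref{eq:amb2}, then $\cB'=\cB$.

Given a basis of $\cB$, Algorithm 1 computes $G$, the load spaces, the impedance of every section with $S_p\cap S_q=0$, and the restriction of $z_{ph}$ to $S_h$ at every tap. It uses a number of exact arithmetic operations polynomial in $m$ and $d$.
\end{theorem}

In parts 1 and 2 the competing network may have any number of hidden nodes, with loads of any type and nongeneric impedances.

\begin{remark}[The ambiguity]
For line-to-neutral loads, \eqref{eq:amb1} leaves freedom only on a line whose two ends are loaded on the same phase. There it affects only the diagonal entry of the line admittance that belongs to this phase. Condition \eqref{eq:amb2} concerns how a known section impedance is split at the tap. If the section is homogeneous, so that $z_{ph}=\theta z_{pq}$ for a scalar $\theta$, then \eqref{eq:amb2} determines the position $\theta$.
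\qed
\end{remark}

Since the phases of the loads are not known in advance, a meter placement should work for all of them. The theorem tells us exactly which placements do.

\begin{corollary}[Meter placement]
\label{cor:placement}
Let $d=3$. Fix a tree, a set $M$ containing its leaves, and a set $L\subseteq H$ of loaded nodes containing its taps. The following are equivalent.
\begin{enumerate}
\item No section, ends included, contains two nodes of $L$.
\item For every assignment of single-phase load spaces to $L$ and generic impedances satisfying Assumption \ref{as:net}, the behavior determines the skeleton and all section impedances among the networks that satisfy Assumption \ref{as:net}.
\end{enumerate}
\end{corollary}

\begin{corollary}[Hidden load currents]
\label{cor:state}
Suppose Assumptions \ref{as:net}--\ref{as:trans} hold and $S_p\cap S_q=0$ for the ends $p,q$ of every section. Then each element of $\cB$ is the boundary value of exactly one admissible state. The line currents, hidden injections and junction voltages of this state are the same in all networks that satisfy Assumptions \ref{as:net}--\ref{as:trans} and have behavior $\cB$.
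\end{corollary}

The proofs are completed in Section \ref{sec:summary}.

\section{Structure of test states}
\label{sec:test}

In this section we interpret the linear relations satisfied by $\cB$ as states of the network, and we construct the particular states that the algorithm relies on.

\subsection{Parity space $\cP$}

Define the \emph{parity space}
\begin{align}
\cP \ := \ \Big\{ (u_i,w_i)_{i\in M} \ : \ \sum_{i\in M}\left(u_i^\T I_i-w_i^\T V_i\right)=0 \ \text{ for all } (V_i,I_i)_{i\in M}\in\cB \Big\}.
\label{eq:parity}
\end{align}
The bilinear form in \eqref{eq:parity} is nondegenerate, so $\cB$ and $\cP$ determine each other.

\begin{definition}[Test state]
A \emph{test state} is a state, with voltages $u_j$, line currents $w_{jk}$ and injections $w_j$, such that
\begin{align}
w_h=0 \quad\text{and}\quad u_h\in S_h^\perp \qquad \text{for every hidden node } h.
\label{eq:test}
\end{align}
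\end{definition}

\begin{lemma}[Reciprocity]
\label{lem:recip}
Under Assumption \ref{as:net}, $\cP$ is the set of boundary values of test states.
\end{lemma}

\begin{proof}
The behavior contains the graph of the symmetric matrix $\bar Y$. Hence every $(u,w)\in\cP$ satisfies $w=\bar Yu$, so it is the boundary value of a state with zero hidden injections. Consider any such state $(u,w)$ and any admissible state $(V,I)$. Since the impedances are symmetric,
\begin{align*}
\sum_{j\in N}u_j^\T I_j \ = \ \sum_{(j,k)\in E} w_{jk}^\T z_{jk}I_{jk} \ = \ \sum_{j\in N}w_j^\T V_j .
\end{align*}
The sum in \eqref{eq:parity} therefore equals $-\sum_{h\in H}u_h^\T I_h$. The injections $I_h\in S_h$ can be chosen freely, so this vanishes for all admissible states exactly when $u_h\in S_h^\perp$ for all $h$.
\end{proof}

The data thus tell us how the unloaded network responds to a special, network-dependent subspace of excitations.

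\subsection{Rooted skeleton}
\label{sec:rooted}

It is convenient to make every measured node a leaf. If $i\in M$ is not a leaf, we replace it by an unloaded junction and attach $i$ to that junction by a line of impedance zero, called a \emph{stub}. This changes neither $\cB$ nor the boundary values of test states. It preserves Assumptions \ref{as:tap} and \ref{as:trans}, since it only adds a zero space $C_{pj}$ at a node that already has two neighbors. All networks have this form until the end of Section \ref{sec:skeleton}. Stubs are the only lines with singular impedance, and
\begin{align}
z_{pq} \text{ is invertible if $p\neq q$ are both hidden, or if $(p,q)$ is a line with a loaded end.}
\label{eq:inv}
\end{align}

Root the skeleton at a measured leaf $r$. For a skeleton node $v\neq r$, let $\pi(v)$ be its parent and put $z_v:=z_{v\pi(v)}$. The \emph{cluster} $A_v$ is the set of measured nodes at or below $v$. The singletons of $M\setminus\{r\}$ and the set $M\setminus\{r\}$ itself are always clusters. Every junction has at least two children, so the family of clusters determines the skeleton.

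The skeleton has at most $2m-3$ sections. Under Assumption \ref{as:tap} we can assign each tap to its own section and each loaded junction to the section above it, and no section is used twice. Hence there are at most $2m-3$ loaded nodes. For $d=3$ and single-phase loads, the number of snapshots in Remark \ref{rem:data} is thus at most $5m-6$.

For $A\subseteq M$ write $w(A):=\sum_{i\in A}w_i$. In a test state the current from $v$ toward $\pi(v)$ is $w(A_v)$ along the entire section, and so
\begin{align}
u_v-u_{\pi(v)} \ = \ z_v\, w(A_v).
\label{eq:drop}
\end{align}

For a line $(p,j)$ of $G$, the \emph{branch} $(p,j)$ consists of this line and the component of $G-p$ that contains $j$.

\begin{lemma}[Vanishing on a branch]
\label{lem:vanish}
If a test state has $u_i=w_i=0$ at all measured nodes of a branch at a junction $p$, then $u_p=0$.
\end{lemma}

\begin{proof}
Each line current in the branch is a sum of these $w_i$, hence zero. The voltage is then constant on the branch, and it is zero at a leaf.
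\end{proof}

\subsection{Extension of test states}

The next lemma shows that the constraints \eqref{eq:test} do not accumulate with the depth of the tree. Seen from $p$, an entire branch imposes only the constraint at its first node.

\begin{lemma}[Extension]
\label{lem:extend}
Suppose Assumptions \ref{as:net}--\ref{as:trans} hold. Let $(p,j)$ be a line, and let $x,\xi\in\C^d$ satisfy $x-z_{pj}\xi\in S_j^\perp$. Then there are voltages and currents on the branch $(p,j)$, with $u_p=x$ and $w_{pj}=\xi$, that satisfy Ohm's law on its lines and \eqref{eq:test} at its hidden nodes other than $p$.
\end{lemma}

\begin{proof}
We use induction on the size of the branch. Put $u_j:=x-z_{pj}\xi\in S_j^\perp$. If $j$ is a leaf, we are done. If $j$ is a tap, its other neighbor $k$ has $S_k=0$ by Assumption \ref{as:tap}. We then apply the induction hypothesis to $(j,k)$ with the data $(u_j,\xi)$.

Let $j$ be a junction, with neighbors $k_1,\dots,k_n$ other than $p$, where $n\geq 2$. For each $t$ the set
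\begin{align*}
\Xi_t \ := \ \{\eta\in\C^d : u_j-z_{jk_t}\eta\in S_{k_t}^\perp\}
\end{align*}
is nonempty, because either $S_{k_t}=0$ or $z_{jk_t}$ is invertible. Since $z_{jk_t}$ is symmetric, $\Xi_t$ is a translate of $C_{jk_t}^\perp$. By Assumption \ref{as:trans},
\begin{align*}
C_{jk_1}^\perp+C_{jk_2}^\perp \ = \ (C_{jk_1}\cap C_{jk_2})^\perp \ = \ \C^d .
\end{align*}
We can therefore choose $\eta_t\in\Xi_t$ with $\sum_t\eta_t=\xi$, which makes the injection at $j$ zero. Now apply the induction hypothesis to each $(j,k_t)$ with the data $(u_j,\eta_t)$.
\end{proof}

For a skeleton node $v\neq r$, let $X_v\subseteq\C^{2d}$ be the space of pairs $(u_v,w(A_v))$ over all test states.

\begin{lemma}[Available test states]
\label{lem:avail}
Suppose Assumptions \ref{as:net}--\ref{as:trans} hold.
\begin{enumerate}
\item Let $j\neq k$ be neighbors of a junction $p$, and let $\xi\in(C_{pj}+C_{pk})^\perp$. There is a test state with $u_p=0$ and $w_{jp}=w_{pk}=\xi$ that vanishes on all other branches at $p$.
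\item If the section from $v$ to $\pi(v)$ has no tap, then
\begin{align}
X_v \ = \ \{(x,\xi): x\in S_v^\perp,\ x-z_v\xi\in S_{\pi(v)}^\perp\}.
\label{eq:X1}
\end{align}
If it has a tap $h$, then
\begin{align}
X_v \ = \ \{(x,\xi): x-z_{vh}\xi\in S_h^\perp\}.
\label{eq:X2}
\end{align}
\item As the test state varies, $u_v$ ranges over $S_v^\perp$, and $w(A_v)$ ranges over $\left(z_v(S_v\cap S_{\pi(v)})\right)^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, apply Lemma \ref{lem:extend} to $(p,j)$ with the data $(0,-\xi)$ and to $(p,k)$ with the data $(0,\xi)$. Use the zero state on the other branches.

For part 2, consider a line $(j,k)$ and values $u_j\in S_j^\perp$, $u_k\in S_k^\perp$, $w_{jk}$ that satisfy Ohm's law. Applying Lemma \ref{lem:extend} to both $(j,k)$ and $(k,j)$ extends them to a test state. This gives \eqref{eq:X1} for the line $(v,\pi(v))$. It gives \eqref{eq:X2} for the line $(v,h)$, since $S_v=0$ in that case.

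Part 3 follows by projecting $X_v$. In both formulas every $x\in S_v^\perp$ has a matching $\xi$, by \eqref{eq:inv}. In \eqref{eq:X1}, $\xi$ has a matching $x$ exactly when $z_v\xi\in S_v^\perp+S_{\pi(v)}^\perp=(S_v\cap S_{\pi(v)})^\perp$. In \eqref{eq:X2} every $\xi$ has a matching $x$, and $S_v\cap S_{\pi(v)}=0$.
\end{proof}

\section{Overall identification algorithm}
\label{sec:algorithm}

Throughout this section the network satisfies Assumptions \ref{as:net}--\ref{as:trans}. The algorithm has four steps.

\subsection{Step 1: Parity space}

Compute a basis of $\cP$ from \eqref{eq:parity}, and choose a root $r\in M$. By Lemma \ref{lem:recip}, the remaining steps have access to the boundary values of all test states.

\subsection{Step 2: Skeleton}

The clusters are computed from $\cP$ by Algorithm 2. We describe that algorithm and prove the following theorem in Section \ref{sec:skeleton}.

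\begin{theorem}[Clusters]
\label{thm:clusters}
Suppose Assumptions \ref{as:net}--\ref{as:trans} hold. Then Algorithm 2 returns exactly the clusters of the network. If a second network satisfies Assumption \ref{as:net} and has the same parity space, then each of its clusters, for the same root, is a cluster of the first network.
\end{theorem}

\subsection{Step 3: Section impedances}

Given the clusters, find symmetric matrices $\hat z_v$, one for each section, such that
\begin{align}
u_i-u_r \ = \ \sum_{v:\ i\in A_v} \hat z_v\, w(A_v) \qquad\text{for all } i\in M\setminus\{r\} \text{ and } (u,w)\in\cP .
\label{eq:regress}
\end{align}
This is a linear system, and it suffices to impose it on a basis of $\cP$. By \eqref{eq:drop}, the true impedances solve it.

\begin{theorem}[Solutions of the linear system]
\label{thm:regress}
Suppose Assumptions \ref{as:net}--\ref{as:trans} hold. Symmetric matrices $\hat z_v=z_v+\delta_v$ solve \eqref{eq:regress} if and only if $\delta_v w(A_v)=0$ for all $v$ and all test states. This in turn is equivalent to
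\begin{align}
\range \delta_v \ \subseteq \ z_v\left(S_v\cap S_{\pi(v)}\right) \qquad\text{for all } v .
\label{eq:delta}
\end{align}
\end{theorem}

\begin{proof}
The second equivalence follows from Lemma \ref{lem:avail}.3 and the symmetry of $\delta_v$. The ``if'' part of the first is clear.

Suppose then that the $\hat z_v$ solve \eqref{eq:regress}. For each test state define vectors $\psi_v$ on the skeleton by
\begin{align*}
\psi_r:=0, \qquad \psi_v:=\psi_{\pi(v)}+\delta_v\, w(A_v).
\end{align*}
Subtracting the equations \eqref{eq:regress} for $z$ from those for $\hat z$ shows that $\psi_i=0$ at every measured node. It suffices to prove that $\psi_p=0$ at every junction $p$, in every test state. We use induction from the leaves toward the root.

Let $v,v'$ be two children of $p$, so that $\psi_v=\psi_{v'}=0$ in every test state. Let $j,j',k$ be the neighbors of $p$ in $G$ in the directions of $v,v',r$. Take $l\in\{j',k\}$ and $\xi\in(C_{pj}+C_{pl})^\perp$. Consider the test state of Lemma \ref{lem:avail}.1 on the branches $(p,j)$ and $(p,l)$, for which $w(A_v)=\xi$. The remaining one of the three branches carries no current and contains a measured node. Hence $\psi_p=0$ in this particular state, and $\delta_v\xi=\psi_v-\psi_p=0$. It follows that
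\begin{align*}
\ker\delta_v \ \supseteq \ (C_{pj}+C_{pj'})^\perp+(C_{pj}+C_{pk})^\perp
\ = \ \big( (C_{pj}+C_{pj'})\cap(C_{pj}+C_{pk}) \big)^\perp \ = \ C_{pj}^\perp .
\end{align*}
The last equality holds because the sum of the three spaces is direct. Since $\delta_v$ is symmetric, $\range\delta_v\subseteq C_{pj}$. In the same way $\range\delta_{v'}\subseteq C_{pj'}$.

In an arbitrary test state we now have
\begin{align*}
\psi_p \ = \ -\delta_v\,w(A_v) \ = \ -\delta_{v'}\,w(A_{v'}) \ \in \ C_{pj}\cap C_{pj'} \ = \ 0 .
\end{align*}
This completes the induction.
\end{proof}

\subsection{Step 4: Hidden loads}

Take any solution of \eqref{eq:regress}. By Theorem \ref{thm:regress}, \eqref{eq:drop} remains true with $\hat z_v$ in place of $z_v$. Starting at the root, we can thus compute the true voltage $u_v$ at every junction from the boundary value of a test state. This gives the spaces $X_v$, and Lemma \ref{lem:avail} turns them into the loads.
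\begin{enumerate}
\item For a junction $v$, we have $S_v=\{x:(x,\xi)\in X_v \text{ for some }\xi\}^\perp$.
\item A section with a loaded end has no tap. For a section with two unloaded ends, $X_v^\perp=0$ if it has no tap, and
\begin{align*}
X_v^\perp \ = \ \{(s,-z_{vh}s): s\in S_h\} \ \neq \ 0
\end{align*}
if it has a tap $h$. This reveals the tap, its load space, and the restrictions of $z_{vh}$ and $z_{\pi(v)h}=z_v-z_{vh}$ to that space.
\end{enumerate}

\subsection{Summary: Algorithm 1}
\label{sec:summary}

\paragraph{Algorithm 1: identification from the behavior.}
\begin{enumerate}
\item[] Step 1: Compute $\cP$ from $\cB$.
\item[] Step 2: Compute the clusters, and hence the skeleton, by Algorithm 2.
\item[] Step 3: Solve \eqref{eq:regress} for the section impedances.
\item[] Step 4: Compute the spaces $X_v$ and read off the loads and taps. Contract each section that ends at a measured node and has impedance zero.
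\end{enumerate}
Step 2 needs $O(m^2)$ rank computations. The other steps solve polynomially many linear systems of polynomial size.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claims about Algorithm 1 have just been established. Suppose $\cB'=\cB$, so that $\cP'=\cP$. Put both networks in the form of Section \ref{sec:rooted}, with the same root.

By Theorem \ref{thm:clusters}, every cluster of the second network is some $A_v$. If $A_v$ is a cluster of the second network, let $\hat z_v$ be the impedance of the corresponding section of that network. Otherwise let $\hat z_v:=0$. By \eqref{eq:drop} for the second network, these matrices solve \eqref{eq:regress}, so they satisfy \eqref{eq:delta}.

Suppose some $A_v$ is not a cluster of the second network. Then $v$ and $\pi(v)$ are junctions, and $\delta_v=-z_v$ is invertible. Now \eqref{eq:delta} forces $S_v=S_{\pi(v)}=\C^d$. The section is then a single line with $C_{\pi(v)v}=\C^d$, contrary to Assumption \ref{as:trans}.2. The clusters therefore agree, and so do the skeletons.

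By \eqref{eq:delta}, sections that end at a measured node have equal impedances in the two networks. Stubs thus correspond to stubs, and contracting them proves part 1. For the other sections, $z_v^{-1}-(z'_v)^{-1}=z_v^{-1}\delta_v(z'_v)^{-1}$, so \eqref{eq:delta} gives part 2. If the second network also satisfies Assumptions \ref{as:tap} and \ref{as:trans}, then Step 4 is correct for both networks and receives the same input. This proves part 3.

For the converse, take an admissible state of the first network. We construct an admissible state of the second with the same voltages at the skeleton nodes. On a section $(p,q)$ without a tap, the current changes by an element of $S_p\cap S_q$, by \eqref{eq:amb1}. This change is absorbed by the loads at $p$ and $q$, and it is zero if either end is measured. On a section with a tap $h$, Ohm's law on the two lines, with $V_h$ eliminated, reads
\begin{align*}
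V_p-V_q \ = \ z_{pq}I_{hq}-z_{ph}I_h .
\end{align*}
By \eqref{eq:amb1} and \eqref{eq:amb2} the right side is the same for both networks, so we keep the currents and redefine only $V_h$. The boundary value is unchanged. Hence $\cB\subseteq\cB'$, and exchanging the networks in this argument gives equality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:placement}]
Condition 1 implies Assumption \ref{as:tap} and gives $S_p\cap S_q=0$ on every section. Condition 2 then follows from Lemma \ref{lem:generic} and Theorem \ref{thm:main}.

If condition 1 fails, then two nodes $j,k\in L$ are adjacent, because all taps belong to $L$. Give both the load space $\spn(e_1)$. Whatever the impedances, adding $\epsilon e_1e_1^\T$ with $\epsilon>0$ to $z_{jk}^{-1}$ preserves Assumption \ref{as:net} and changes a section impedance. At fixed voltages it changes $I_{jk}$ by a multiple of $e_1$, which the two loads absorb. The behavior is unchanged, so condition 2 fails.
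\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:state}]
Consider an admissible state with zero boundary value. We show by induction from the leaves that at each skeleton node $p$ the voltage vanishes and the lines below $p$ carry no current. This is clear at the leaves other than $r$.

Let $v$ be a child of $p$, and let $j$ be the neighbor of $p$ in the direction of $v$. If $j=v$, then $V_j=0$ and $I_{jp}=I_j\in S_j$. If $j$ is a tap, then $v$ is unloaded, so $I_{vj}=0$, and again $V_j=0$ and $I_{jp}\in S_j$. In both cases $V_p=-z_{pj}I_{jp}\in C_{pj}$. If $p$ is a junction, this holds for two children, and Assumption \ref{as:trans} gives $V_p=0$. If $p=r$, then $V_p=0$ by hypothesis. Finally $I_{jp}=0$, since either $S_j=0$ or $z_{pj}$ is invertible.

The state is therefore zero, which proves uniqueness. By Theorem \ref{thm:main}, any other network as in the statement has the same tree, load spaces and section impedances, and satisfies \eqref{eq:amb2}. The construction in the proof of the converse then preserves all currents and all skeleton voltages.
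\end{proof}

\section{Identification of the skeleton}
\label{sec:skeleton}

In this section we prove Theorem \ref{thm:clusters}. The idea is that a test state can carry current between two sibling clusters while every other meter reads zero. It cannot do so between clusters that are farther apart.

\subsection{Linked groups}

\begin{definition}[Linked sets and groups]
Two disjoint sets $A,A'\subseteq M\setminus\{r\}$ are \emph{linked} if some $(u,w)\in\cP$ has $u_i=w_i=0$ for all $i\in M\setminus(A\cup A')$ and has $w(A)\neq 0$.

A \emph{group at a junction} $p$ is a union of the clusters of two or more children of $p$. The \emph{group at a leaf} $i\neq r$ is $\{i\}$.
\end{definition}

Being linked is a symmetric relation, because the injections of a test state sum to zero. It is decided from a basis of $\cP$ by comparing two ranks.

Every cluster is a group. Moreover,
\begin{align}
\text{a cluster and a group are either nested or disjoint.}
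\label{eq:laminar}
\end{align}
To see this, let $A$ be a group at $p$. If $v$ is $p$ or an ancestor of $p$, then $A\subseteq A_v$. If $v$ is a proper descendant of $p$, then $A_v$ lies in the cluster of one child of $p$, so it is contained in $A$ or disjoint from $A$. Otherwise $A_v$ and $A_p$ are disjoint.

\begin{lemma}[Sibling test]
\label{lem:link}
\leavevmode
\begin{enumerate}
\item Suppose Assumption \ref{as:net} holds, and let $A,A'$ be disjoint linked groups. Then there is a junction $p$ such that both are unions of clusters of children of $p$. In particular $A\cup A'$ is a group.
\item Suppose Assumptions \ref{as:net}--\ref{as:trans} hold. Then any two disjoint nonempty unions of clusters of children of one junction are linked.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, let $A$ and $A'$ be groups at $v$ and $v'$. If $v=v'$, take $p=v$. Otherwise let $Q$ be the skeleton path from $v$ to $v'$, and fix a test state that links the two sets.

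The node $v'$ does not lie in one of the branches at $v$ that make up $A$, since then $A'\subseteq A$. The same holds with the roles exchanged. Hence every section of $Q$ separates $A$ from $A'$, and it carries the current $\xi:=w(A)\neq0$ in the direction from $v$ to $v'$.

Call a junction on $Q$ \emph{silent} if one of its branches contains no node of $A\cup A'$. By Lemma \ref{lem:vanish} its voltage is zero. Two distinct silent junctions $p,q$ would give $z_{pq}\xi=0$, contradicting \eqref{eq:inv}. So at most one junction on $Q$ is silent.

Let $p$ be the node of $Q$ closest to the root. It is a junction, and it is silent because of its branch toward $r$. Every interior node of $Q$ is silent, since it has a branch off $Q$. Thus $Q$ has no interior node other than $p$, and each of $v,v'$ is either $p$ or a child of $p$. If $v$ is a child of $p$, then $A=A_v$; otherwise a child cluster of $v$ omitted from $A$ would make $v$ silent. The same applies to $v'$. This proves part 1.

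For part 2, choose one child from each union, and let $(p,j)$ and $(p,k)$ be the corresponding branches at the junction. By Assumption \ref{as:trans}.2 there is a nonzero $\xi\in(C_{pj}+C_{pk})^\perp$. The test state of Lemma \ref{lem:avail}.1 links the two sets.
\end{proof}

\subsection{Clusters (Algorithm 2)}

\paragraph{Algorithm 2: identification of clusters.}
\begin{enumerate}
\item[] \textbf{Given}: $\cP$ and the root $r$.
\item[] \textbf{Initialize}: Partition $M\setminus\{r\}$ into singletons, called blocks.
\item[] \textbf{Merge}: While there is more than one block, replace two linked blocks by their union. Record every block that occurs, including the singletons.
\item[] \textbf{Prune}: Consider each recorded block $A$ that was formed as $B\cup B'$ and later merged with a block $A'$. Discard $A$ if $B$ and $A'$ are linked.
\item[] \textbf{Return}: The recorded blocks that were not discarded.
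\end{enumerate}
Fewer than $2m$ blocks occur, so $O(m^2)$ tests of linkage suffice.

\begin{proof}[Proof of Theorem \ref{thm:clusters}]
By Lemma \ref{lem:link}.1 and induction, every block is a group in \emph{every} network that satisfies Assumption \ref{as:net} and has parity space $\cP$. We prove three claims.

\medskip\noindent\emph{Claim 1: Merging never stalls.}
Suppose at least two blocks remain. In the given network, choose a lowest junction $p$ whose cluster is not contained in a single current block. The cluster of each child of $p$ lies in a block, and two of these blocks are different. By \eqref{eq:laminar} both blocks are contained in $A_p$, so they are unions of clusters of children of $p$. By Lemma \ref{lem:link}.2 they are linked.

\medskip\noindent\emph{Claim 2: Every cluster $A$ of any network that satisfies Assumption \ref{as:net} and has parity space $\cP$ is returned.}
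This is clear for singletons. Otherwise take the smallest recorded block that contains $A$, formed as $B\cup B'$. Both $B$ and $B'$ meet $A$, and neither contains it. By \eqref{eq:laminar} both lie in $A$, so $A=B\cup B'$ is recorded. If $A$ were discarded, then $B\cup A'$ would be a group of that network, by Lemma \ref{lem:link}.1. But $B\cup A'$ meets $A$ and is not nested with it, which contradicts \eqref{eq:laminar}.

\medskip\noindent\emph{Claim 3: Every recorded block $A$ that is not a cluster of the given network is discarded.}
Such a block is neither a singleton nor $M\setminus\{r\}$. It was therefore formed as $B\cup B'$ and later merged with some $A'$. By Lemma \ref{lem:link}.1, the sets $B,B'$ are unions of child clusters of a junction $p$, and the sets $A,A'$ are unions of child clusters of a junction $p'$. Since $A$ is not a cluster, it contains at least two child clusters of $p'$. Both $p$ and $p'$ are thus the lowest common ancestor of $A$, so $p=p'$. By Lemma \ref{lem:link}.2, $B$ and $A'$ are linked.

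\medskip
By Claim 1 the algorithm terminates. Claims 2 and 3, applied to the given network, show that it returns exactly the clusters. Claim 2, applied to the second network, gives the last assertion.
\end{proof}

\section{Limits of identification}
\label{sec:limits}

In this section every network satisfies Assumptions \ref{as:net} and \ref{as:tap} and has at most one loaded node on each section. We show that the conclusions of Theorem \ref{thm:main} can fail if the loads are larger, if there are fewer conductors, or if the lines are uniform.

\subsection{Larger loads and fewer conductors}

\begin{proposition}[Two-phase loads]
\label{prop:two}
Let $d=3$. There is a tree with six measured leaves and one tap with a two-dimensional load space on each section, such that $\cB=\C^{36}$ for generic impedances. In particular, neither its skeleton nor its impedances can be identified.
\end{proposition}

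\begin{proof}
Join a junction $o$ to three junctions, and join each of those to two leaves. Put a tap on each of the nine sections. In each of the three arms, use the load spaces $\spn(e_1,e_2)$ and $\spn(e_1,e_3)$ on the two leaf sections, and $\spn(e_2,e_3)$ on the inner section.

First let all line impedances be the identity, so that the phases decouple. In a test state, let $\xi$ be the current from $o$ into one arm, in a fixed phase. In phase 1 both outer taps have voltage zero, which gives $u_o=\frac52\xi$. In phases 2 and 3 the inner tap has voltage zero, which gives $u_o=\xi$. The three arm currents sum to zero, so $u_o=0$ and all of them vanish. The junction of each arm then has voltage zero. In each phase at least one of its outer taps has voltage zero, so that leaf section carries no current, and by current balance neither does the other. The only test state is therefore zero.

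The test states form the kernel of a matrix whose entries are polynomials in the impedances. This kernel is trivial at one point, hence generically. Thus $\cP=0$ and $\cB=\C^{36}$. Relabeling the leaves, or perturbing the impedances slightly, leaves $\cB$ unchanged.
\end{proof}

The next result covers three-phase $\Delta$ loads ($d=3$, $k=2$) and single-phase loads on one or two conductors ($k=1$, $d\leq 2$).

\begin{proposition}[Loads on at least half of the conductors]
\label{prop:star}
Consider one unloaded junction $p$ joined to three measured leaves through taps $h_1,h_2,h_3$. Let the taps have a common load space $S$ of dimension $k\geq d/2$. For every choice of impedances, there are arbitrarily close impedances that give the same behavior and change at least one section impedance.
\end{proposition}

\begin{proof}
The tap voltages $u_{h_i}\in S^\perp$ can be chosen freely and determine the test state. A test state is also determined by its boundary value. Hence $\dim\cP=3(d-k)$ for all impedances. Equal tap voltages produce no current, so the pairs $(w_1,w_2)$ of leaf injections span a space of dimension at most $2(d-k)\leq d$. Choose $W\in\C^{2d\times d}$ of rank $d$ whose range contains this space.

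For symmetric $\delta_1,\delta_2,\delta_3$ put
\begin{align*}
D \ := \ \begin{bmatrix}\delta_1+\delta_3 & \delta_3\\ \delta_3&\delta_2+\delta_3\end{bmatrix}.
\end{align*}
The linear map $(\delta_1,\delta_2,\delta_3)\mapsto DW$ has a domain of dimension $(3d^2+3d)/2$. It takes values in $\{X\in\C^{2d\times d}: W^\T X\text{ is symmetric}\}$, which has dimension $(3d^2+d)/2$. Some nonzero triple therefore has $DW=0$. Since $w_3=-w_1-w_2$, this means that $\delta_1w_1=\delta_2w_2=\delta_3w_3=:\psi$ in every test state.

Replace $z_{ph_i}$ by $z_{ph_i}+\epsilon\delta_i$ for a small $\epsilon\neq0$. Each test state becomes a test state of the new network when $u_p$ is replaced by $u_p-\epsilon\psi$. Hence $\cP\subseteq\cP'$, and the dimensions are equal.
\end{proof}

\subsection{Uniform lines}

When all line impedances are multiples of one matrix, Assumption \ref{as:trans} fails as soon as two neighbors of a node are loaded on the same phase. The constraints on test states can then accumulate until a whole branch is cut off.

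\begin{proposition}[Uniform lines]
\label{prop:uniform}
Let $d=3$, and let $z$ be symmetric with $\re z\succ0$. There are two networks with different skeletons and the same behavior, in which every line has impedance $z$, every load is line-to-neutral, and no section contains two loads.
\end{proposition}

\begin{proof}
We define branches $D_1,\dots,D_6$, each hanging from an attachment node. The branch $D_1$ is a section with a tap that leads to a measured leaf. The branch $D_{n+1}$ is a section with a tap that leads to an unloaded junction, at which two copies of $D_n$ are attached. For $\phi=1,2,3$, the top taps of $D_\phi$ and $D_{\phi+3}$ have load space $\spn(e_\phi)$.

In the variables $u_j$ and $zw_{jk}$, the equations for test states split into three scalar systems with unit impedances. Fix a phase $\phi$. For a copy of $D_n$, let $x$ be the phase-$\phi$ voltage at its attachment node, and let $\xi$ be the phase-$\phi$ component of $zw$ entering it.

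For $n=\phi$ the top tap has voltage zero, so $x=\xi$. Suppose $x=\rho\xi$ for all copies of $D_n$, with a constant $\rho>0$. In $D_{n+1}$, the top junction, the top tap and the attachment node then have the voltages
\begin{align*}
\tfrac{\rho}{2}\,\xi, \qquad \left(1+\tfrac{\rho}{2}\right)\xi, \qquad \left(2+\tfrac{\rho}{2}\right)\xi .
\end{align*}
A relation $x=\rho_n\xi$ with $\rho_n>0$ thus holds for all $n\geq\phi$. For $n=\phi+3$ the top tap again has voltage zero, which forces $\xi=0$ and $x=0$. By current balance the same holds for larger $n$. Hence, in all three phases, no current enters $D_6$ and its attachment node has voltage zero.

Take four copies of $D_6$ and two adjacent unloaded junctions, and attach two copies to each junction. Every test state vanishes at these two junctions and on the line between them. So $\cP$ is a direct sum of four spaces, one for each copy, and these do not depend on how the copies are paired. Different pairings give different skeletons with the same $\cP$, and hence with the same $\cB$.
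\end{proof}

\begin{remark}[Scope]
Our results concern exact data. We have not bounded the effect of measurement noise, and Proposition \ref{prop:uniform} indicates that such a bound must depend on a quantitative form of Assumption \ref{as:trans}. Shunt admittances, transformers with singular or nonsymmetric admittances, and meters that observe only some phases are outside our model.
\qed
\end{remark}

\end{document}
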